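# A Short Proof that Tree Search Maximises Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Chin, Purkait, Eriksson and Suter showed that A* search over the bases of a minmax problem finds a maximum consensus set for non-degenerate data. Their proof passes through the theory of LP-type problems and Matoušek's theorem on paths of adjacent bases. We give a short, self-contained proof that uses neither. Among the fitted subsets that contain a given consensus set, one with the smallest minmax value must still be waiting in the queue. This observation yields a single inequality, from which optimality follows both with and without early termination. The proof covers every admissible heuristic and the check for repeated bases. It assumes only that the minmax subproblems attain their minima and are solved exactly, and that each infeasible subset has a unique support set. The original work makes these assumptions too, and an example shows that the last cannot simply be dropped.

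## 1. Introduction

Let $\mathcal X$ be a set of $N$ measurements, let $r_{\mathbf x}(\theta)\ge 0$ be the residual of $\mathbf x\in\mathcal X$ under a model $\theta$, and let $\epsilon\ge0$ be an inlier threshold. Consensus maximisation is the problem

$$
\max_{\theta,\ \mathcal I\subseteq\mathcal X}\ |\mathcal I|\qquad\text{subject to}\quad r_{\mathbf x}(\theta)\le\epsilon\quad\forall\,\mathbf x\in\mathcal I. \tag{1}
$$

The algorithm of Chin et al. [4] repeatedly fits a subset of the data in the minmax sense, deletes one of the points that determine the fit, and fits again. A heuristic sets the order of the work, and a hash table suppresses repetitions. The main result of [4], spread over its Theorems 1–4, is the following.

**Main theorem.** *Suppose that the minmax subproblems are solved exactly and that the data is non-degenerate (see Sec. 2). Then A\* search with any admissible heuristic returns an optimal solution of (1). The insertion heuristic $h_{ins}$ is admissible, and early termination preserves optimality.*

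The published argument recasts (1) as the search for a feasible basis of lowest level. It invokes the LP-type structure of pseudoconvex minmax problems [1], then Matoušek's theorem that every basis can be reached through adjacent levels [9], and finally the shortest-path analysis of A* [7]. Early termination receives a further argument about paths.

We avoid paths altogether. The search only needs to keep *some superset* of an optimal consensus set in its queue, and one extremal choice shows that it does (Lemma 1). No external result is used. We prove correctness only, and make no claim about runtime or about the pruning rules added in [2, 5].

### 1.1. Related work

The journal version [5], as summarised in [2], also rests on basis paths. Cai et al. [2] observed that the search does not always follow such paths. Refitting can re-admit deleted points, so a child need not lie one level below its parent.

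The closest short proof we know is that of Chin, Cai and Neumann [3, Sec. 3.3]. It uses the fact that an infeasible basis contains a point outside the optimal consensus set, a principle also behind outlier removal [11] and Reiter's hitting-set trees [10]. That proof treats a stripped-down algorithm: an exhaustive depth-first search with no heuristic, no hash table and no re-admission of points. There the current subset shrinks at every step. In the algorithm of [4] it need not.

Our contribution is the proof of Lemma 1, which handles re-admission and hashing together by minimising the minmax value over the hash table. Matoušek's proof [9] also makes an extremal choice of the objective value, but uses it to construct an adjacent parent for every basis. The remaining ingredients are known. Arguing from a good node that stays in the queue is the standard pattern for A* [7]. The count in Sec. 3.3 is that of [4], stated in terms of disjoint infeasible sets as in Max-SAT lower bounds [8].

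## 2. Background

### 2.1. Solvable problems

For $\mathcal S\subseteq\mathcal X$, define

$$
f(\mathcal S)=\min_\theta\ \max_{\mathbf x\in\mathcal S}\ r_{\mathbf x}(\theta),\qquad f(\emptyset)=0. \tag{2}
$$

The domain of $\theta$ incorporates any side constraints, such as chirality. We assume that the minimum is attained and that a solver returns an exact minimiser $\theta(\mathcal S)$. Pseudoconvexity is what makes such a solver practical in [4], but it plays no part in our proof.

Clearly $f$ is monotone under inclusion. Call $\mathcal S$ *feasible* if $f(\mathcal S)\le\epsilon$. Subsets of feasible sets are feasible, and (1) asks for a largest feasible set. We fix one and call it $\mathcal I^*$.

### 2.2. Support sets and coverage

**Definition 1 (Support set).** A support set $\mathcal B(\mathcal S)$ of $\mathcal S$ is an inclusion-minimal subset of $\mathcal S$ whose $f$ value equals $f(\mathcal S)$.

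**Definition 2 (Coverage and level).** The coverage of $\mathcal S$ is
$$\mathcal C(\mathcal S)=\{\mathbf x\in\mathcal X: r_{\mathbf x}(\theta(\mathcal S))\le f(\mathcal S)\},$$
and its level is $l(\mathcal S)=N-|\mathcal C(\mathcal S)|$.

By construction,

$$
\mathcal B(\mathcal S)\subseteq\mathcal S\subseteq\mathcal C(\mathcal S),\qquad f(\mathcal B(\mathcal S))=f(\mathcal S)=f(\mathcal C(\mathcal S)). \tag{3}
$$

In the last equality, monotonicity gives one direction and the estimate $\theta(\mathcal S)$ gives the other.

**Definition 3 (Non-degeneracy).** The data is non-degenerate if every infeasible subset has exactly one support set.

This is the uniqueness assumption of [4, Sec. 2.2] (see also [6, Definition 7]), required here only of infeasible subsets. We assume it throughout Sec. 3.

**Property 1 (Descent).** *If $\mathcal S$ is infeasible and $\mathbf x\in\mathcal B(\mathcal S)$, then $f(\mathcal C(\mathcal S)\setminus\{\mathbf x\})<f(\mathcal S)$.*

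**Proof** By (3), $\mathcal B(\mathcal S)$ is a support set of $\mathcal C(\mathcal S)$. If deleting $\mathbf x$ did not lower $f$, any support set of $\mathcal C(\mathcal S)\setminus\{\mathbf x\}$ would be a second one. ■

## 3. Optimality of the search

Alg. 1 is the search of [4], with each queue entry named after the subset that was fitted to produce it.

---
**Algorithm 1** A* search with heuristic $h$.

1. Initialise the table $T\leftarrow\{\mathcal X\}$ and the queue $q\leftarrow\{\mathcal X\}$.
2. **while** $q$ is not empty **do**
3. &emsp;Remove from $q$ a set $\mathcal S$ minimising $l(\mathcal S)+h(\mathcal S)$, breaking ties arbitrarily.
4. &emsp;**if** $\mathcal S$ is feasible, **return** $\mathcal C(\mathcal S)$.
5. &emsp;**for each** $\mathbf x\in\mathcal B(\mathcal S)$ **do**
6. &emsp;&emsp;**if** $\mathcal C(\mathcal S)\setminus\{\mathbf x\}\notin T$, add this set to both $T$ and $q$.
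7. **return** error.
---

The differences from [4] are notational. There the queue holds the basis $\mathcal B(\mathcal S)$, whose estimate and coverage are our $\theta(\mathcal S)$ and $\mathcal C(\mathcal S)$. The hash key there is the complement of the set in Line 6. Our extra entry $\mathcal X\in T$ never affects the test in that line.

### 3.1. The queue retains every consensus set

**Lemma 1** *Whenever Line 2 is reached, some member of $q$ contains any given feasible set $\mathcal I$.*

**Proof** Among the members of $T$ that contain $\mathcal I$, of which $\mathcal X$ is one, choose $\mathcal S$ with the smallest $f(\mathcal S)$. We claim that $\mathcal S\in q$.

Otherwise $\mathcal S$ was removed in an earlier iteration, which ran to completion. So $\mathcal S$ is infeasible, as is $\mathcal B(\mathcal S)$, and there is a point $\mathbf x\in\mathcal B(\mathcal S)\setminus\mathcal I$. Line 6 ensured that $\mathcal C(\mathcal S)\setminus\{\mathbf x\}\in T$. This set contains $\mathcal I$ and, by Property 1, has a smaller $f$ value than $\mathcal S$, a contradiction. ■

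It does not matter when that set entered $T$, or what its level is. This is why repeated bases and non-adjacent children need no separate treatment.

### 3.2. Admissible heuristics

**Definition 4 (Admissibility).** Let $h^*(\mathcal S)$ be the least number of deletions that make $\mathcal C(\mathcal S)$ feasible. A heuristic $h$ is admissible if $0\le h\le h^*$.

**Theorem 1** *For non-degenerate data and admissible $h$, every set $\mathcal S$ removed in Line 3 satisfies*

$$
|\mathcal C(\mathcal S)|-h(\mathcal S)\ \ge\ |\mathcal I^*|, \tag{4}
$$

*and Alg. 1 returns a maximum consensus set.*

**Proof** By Lemma 1, just before the removal $q$ holds a set $\mathcal S^*\supseteq\mathcal I^*$. Line 3 maximises $|\mathcal C|-h$ over $q$, and $\mathcal I^*$ is a feasible subset of $\mathcal C(\mathcal S^*)$. Hence

$$
|\mathcal C(\mathcal S)|-h(\mathcal S)\ \ge\ |\mathcal C(\mathcal S^*)|-h(\mathcal S^*)\ \ge\ |\mathcal I^*|.
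$$

No set enters $q$ twice, and by Lemma 1 the test in Line 2 never fails. The algorithm therefore stops in Line 4. Its output is feasible by (3) and has at least $|\mathcal I^*|$ elements by (4). ■

In particular, no feasible basis has a lower level than the one found, which is how [4] phrases optimality.

### 3.3. The insertion heuristic

Alg. 2 computes the heuristic $h_{ins}$ and the bound $g_{rem}$ of [4]. As specified by equations (12) and (13) there, the initial removals take place inside the coverage of the node being evaluated.

---
**Algorithm 2** Computing $h_{ins}(\mathcal S)$ and $g_{rem}(\mathcal S)$.

1. $\mathcal F\leftarrow\mathcal C(\mathcal S)$, $\ \mathcal O\leftarrow$ empty list, $\ h_{ins}\leftarrow0$.
2. **while** $\mathcal F$ is infeasible, move the points of $\mathcal B(\mathcal F)$ from $\mathcal F$ to $\mathcal O$.
3. $\mathcal F_0\leftarrow\mathcal F$, $\ g_{rem}\leftarrow|\mathcal O|$.
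4. **for each** $\mathbf x\in\mathcal O$ in turn **do**
5. &emsp;$\mathcal F\leftarrow\mathcal F\cup\{\mathbf x\}$.
6. &emsp;**if** $\mathcal F$ is infeasible, delete $\mathcal B(\mathcal F)$ from $\mathcal F$ and increase $h_{ins}$ by one.
---

Line 2 terminates because an infeasible set has a nonempty support set.

**Theorem 2** *$0\le h_{ins}\le h^*\le g_{rem}$. In particular, $h_{ins}$ is admissible.*

**Proof** A point deleted in Line 6 never returns to $\mathcal F$. The $h_{ins}$ sets deleted there are thus disjoint infeasible subsets of $\mathcal C(\mathcal S)$. To become feasible, $\mathcal C(\mathcal S)$ must lose a point from each, so $h_{ins}\le h^*$. Deleting $\mathcal O$ leaves the feasible set $\mathcal F_0$, so $h^*\le g_{rem}$. ■

### 3.4. Early termination

Given an upper bound $g\ge h^*$, the search in [4] also stops if the set removed in Line 3 has $h(\mathcal S)=g(\mathcal S)$.

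**Theorem 3** *If this happens under the hypotheses of Theorem 1, then $\mathcal C(\mathcal S)$ contains a maximum consensus set, of size $|\mathcal C(\mathcal S)|-g(\mathcal S)$. For $g=g_{rem}$, the set $\mathcal F_0$ is one.*

**Proof** Here $h(\mathcal S)=h^*(\mathcal S)=g(\mathcal S)$, so $\mathcal C(\mathcal S)$ has a feasible subset of size $|\mathcal C(\mathcal S)|-h(\mathcal S)$. For $g=g_{rem}$ we can take $\mathcal F_0$. By (4), such a subset is optimal. ■

Theorems 1–3 together prove the main theorem.

## 4. The role of non-degeneracy

Non-degeneracy was used only in Property 1, but the theorem fails without it. Take $\theta\in\mathbb R$, residuals $|b-\theta|$, threshold $\epsilon=1$, and five measurements
$$b=0,\ 0,\ 10,\ 11,\ 12.$$
The optimum is $\{10,11,12\}$.

If $\mathcal S$ contains either zero, then $\mathcal C(\mathcal S)$ contains both, so every set formed from it in Line 6 of Alg. 1 still contains a zero. By induction, every coverage met during the search contains both zeros. The only feasible set containing both has size two, so Alg. 1 cannot return the optimum.

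The failure is caused by re-admission. If $\mathcal C(\mathcal S)$ is replaced by $\mathcal S$ throughout, our proofs apply to degenerate data as well, with $|\mathcal S|$ minimised in place of $f(\mathcal S)$ in Lemma 1. That is a different algorithm, namely a best-first version of the search in [3].

## 5. Conclusions

For non-degenerate data and exact minmax fits, the correctness of consensus tree search follows from one invariant: every consensus set lies inside some queued subset. Choosing the table entry with the smallest minmax value proves the invariant, and inequality (4) then justifies both stopping rules. The locality axiom, the combinatorial dimension, the reformulation over bases and the basis path theorem are not needed.
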